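# A Dimension-Free Relaxation Scheme for Quartic Optimization in Anticommuting Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest eigenvalue of a homogeneous quartic polynomial in $n$ Hermitian variables subject to the quadratic constraints $x_ix_j+x_jx_i=2\delta_{ij}I$. This is the ground energy problem for two-body fermionic Hamiltonians, with energy measured from the mean of the spectrum and with unconstrained particle number. The Gaussian lifting that Luo and Zhang used for real variables turns it into a nonconvex quadratic semidefinite program (SDP) in an $n\times n$ matrix, which is known to lose a factor $\sqrt n$ on some instances. We prove that adding the value of one explicit linear SDP repairs the loss: for every $n$ and every polynomial, the sum is within a universal constant factor of the optimum. It follows that the optimum has classical certificates up to a constant factor, and that the operator norm of the polynomial can be estimated within a constant factor in deterministic polynomial time. These results concern optimal values; we do not give an efficient preparation of a state attaining them.

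## 1 Introduction

We study the following quartic optimization problem with quadratic constraints:

$$\boxed{\begin{array}{ll}\text{maximize}&\lambda_{\max}(f(x)),\quad f(x)=\displaystyle\sum_{i<j<k<\ell}a_{ijk\ell}\,(\mathrm i x_ix_j)(\mathrm i x_kx_\ell)\\ \text{subject to}&x_ix_j+x_jx_i=2\delta_{ij}I,\quad 1\le i,j\le n.\end{array}}\tag{1.1}$$

The coefficients are real, $\mathrm i=\sqrt{-1}$, and the variables are Hermitian matrices of a common order. Let $f_{\max}$ be the optimal value. Since $f$ is traceless, $f_{\max}\ge0$. Minimization amounts to changing the sign of $a$. A quadratic term can be absorbed, without changing the spectrum, by adding two variables [7, Lemma 6].

Problem (1.1) is the ground energy problem for fermions with two-body interactions, the basic model of quantum chemistry and condensed matter physics. It contains Boolean quadratic maximization, because the matrices $\mathrm ix_{2j-1}x_{2j}$ commute and square to $I$. Solving it to high accuracy is QMA-hard [15].

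Luo and Zhang [16] considered quartic optimization in real variables under ellipsoidal constraints. They hoped to carry the strong SDP guarantees for quadratic problems over to degree four. They replaced each monomial by a multiple of its Gaussian expectation, which is quadratic in the covariance matrix. The resulting nonconvex quadratic SDP determines the maximum up to a factor that depends only on the number of constraints. For real variables the obstacle is the quadratic SDP itself, and the known polynomial time ratios are powers of $n$; see, e.g., [12].

For (1.1) the difficulty lies in the other step. The same lifting gives generalized Hartree–Fock theory [3]. Bravyi, Gosset, König and Temme [7] approximated the lifted problem within $O(\log n)$, and hence (1.1) within $O(n\log n)$. They asked whether the lifting loses only a constant, as product states do for spin systems by a theorem of Lieb [14]. It does not: for random coefficients it loses a factor of order $\sqrt n$, as Hastings and O'Donnell [11] proved. Constant factors are known for random instances [11], sparse instances [13] and classical interactions [20]; see also [18]. For general instances, Parekh [19] improved on [7] by adding a non-Gaussian candidate state. We know of no earlier description of $f_{\max}$ up to a dimension-free factor for all instances.

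Our contributions are as follows. First, we determine what the Gaussian lifting misses. It is the value $h_{\max}$ of a linear SDP, which maximizes $\langle a,z\rangle$ over antisymmetric tensors $z$ whose two matrix flattenings are contractions. If $g_{\max}$ is the value of the lifted problem, then Theorem 4.1 gives universal constants $c,C>0$ such that

$$\max\{g_{\max},\,c\,h_{\max}\}\ \le\ f_{\max}\ \le\ (1+\epsilon)\,g_{\max}+C\epsilon^{-2}h_{\max},\qquad 0<\epsilon\le1 .$$

Equivalently, the convex body of fermionic fourth moments is described up to a universal dilation.

Second, any $\alpha$-factor solution of the quadratic SDP yields an $\Omega(\alpha)$-factor estimate of $f_{\max}$. In particular, approximating $f_{\max}$ within a sufficiently large constant is in NP (Theorem 5.1).

Third, the operator norm of $f$ is within a universal constant of the value of a linear SDP (Theorem 5.2). This is a Grothendieck inequality of degree four.

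## 2 Preliminaries

The letters $c,C$ denote positive universal constants whose values may change from line to line.

### 2.1 Forms and states

Let $\Lambda^k$ be the $k$-th exterior power of $\mathbb R^n$, with orthonormal basis $e_{i_1}\wedge\dots\wedge e_{i_k}$ $(i_1<\dots<i_k)$ and Euclidean norm $|\cdot|$. Operator norms are written $\|\cdot\|$. Let $\iota_v$ be the adjoint of $u\mapsto v\wedge u$, and put $\iota_j=\iota_{e_j}$. Then $\sum_j|\iota_ju|^2=k|u|^2$ on $\Lambda^k$.

We identify $p\in\Lambda^2$ with a skew-symmetric matrix, so that $|p|^2=\frac12\operatorname{tr}(p^{\mathrm T}p)$ and $\iota_vp=p^{\mathrm T}v$. The symbol $p\otimes p$ denotes the operator $q\mapsto\langle p,q\rangle p$ on $\Lambda^2$. Each $z\in\Lambda^4$ defines a symmetric operator $A_z$ on $\Lambda^2$ by $\langle p,A_zq\rangle=\langle z,p\wedge q\rangle$. Expanding in coordinates gives

$$A_{p\wedge p/2}\,q=\langle p,q\rangle p-pqp^{\mathrm T}.\tag{2.1}$$

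The *partial trace* of a symmetric operator $S$ on $\Lambda^2$ is the symmetric $n\times n$ matrix $P(S)$ with
$$v^{\mathrm T}P(S)v=\sum_j\langle v\wedge e_j,S(v\wedge e_j)\rangle .$$
It is monotone in $S$, and

$$P(p\otimes p)=p^{\mathrm T}p,\qquad v^{\mathrm T}P(A_z^2)v=3|\iota_vz|^2.\tag{2.2}$$

For a family $p=(p_\alpha)$ in $\Lambda^2$ we use the norm

$$N(p)=\max\{\|S\|,\|P(S)\|\}^{1/2},\qquad S=\sum_\alpha p_\alpha\otimes p_\alpha .$$

The constraints in (1.1) define the Clifford algebra. Its normalized trace $\tau$ vanishes on every nonempty product of distinct generators. Define the linear map $u\mapsto\hat u$ by sending $e_{i_1}\wedge\dots\wedge e_{i_k}$ to $x_{i_1}\cdots x_{i_k}$ multiplied by $1,\mathrm i,\mathrm i,-1$ for $k=1,2,3,4$ respectively. Then $\hat u$ is Hermitian, $\tau(\hat u^2)=|u|^2$, and $f=\hat a$. Write $Z\circ Z'=(ZZ'+Z'Z)/2$. For $v,w\in\Lambda^1$, $p,q\in\Lambda^2$ and $u,u'\in\Lambda^3$, a check on monomials gives

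$$\hat v\hat w=\langle v,w\rangle-\mathrm i\,\widehat{v\wedge w},\qquad \hat v\hat u=\widehat{\iota_vu}-\mathrm i\,\widehat{v\wedge u},\tag{2.3}$$

$$\hat p\circ\hat q=\langle p,q\rangle+\widehat{p\wedge q},\qquad \hat u\circ\hat u'=\langle u,u'\rangle+\sum_j\widehat{\iota_ju\wedge\iota_ju'}.\tag{2.4}$$

A *state* is a positive linear functional $\omega$ with $\omega(1)=1$. We also require that it vanish on odd monomials, which places no restriction on its even moments. Its *covariance* $X\in\Lambda^2$, *fourth moment* $m\in\Lambda^4$ and *cumulant* $\kappa\in\Lambda^4$ are defined by

$$\langle X,p\rangle=\omega(\hat p),\qquad\langle m,z\rangle=\omega(\hat z),\qquad\kappa=m-\tfrac12X\wedge X.$$

Let $\mathcal M$ be the compact convex set of all fourth moments. Then $f_{\max}=\max_{m\in\mathcal M}\langle a,m\rangle$. We use three standard facts.

* Every covariance satisfies $\|X\|\le1$. Every such $X$ is the covariance of a *Gaussian* state, for which $\kappa=0$ [3].
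* States on two disjoint sets of generators have a product state.
* The pullback of a fourth moment by a linear contraction $T:\mathbb R^n\to\mathbb R^{n'}$ is a fourth moment. Indeed, adjoin new generators in the state $\tau$ and use the isometry $v\mapsto(Tv,(I-T^{\mathrm T}T)^{1/2}v)$.

Pulling back a product state by $v\mapsto(v,v)/\sqrt2$ shows that, for any two states with moments $(X,m)$ and $(X',m')$,

$$\tfrac14\,(m+X\wedge X'+m')\in\mathcal M.\tag{2.5}$$

### 2.2 What the lifting misses: a motivating example

**Example.** Let the coefficients be independent centered Gaussians of equal variance, with $\mathrm E|a|^2=1$. With high probability, Gaussian states attain only $O(1)$, while $f_{\max}$ has order $\sqrt n$ [11]. The tensor $z=c\sqrt n\,a$ gives the right order for $\langle a,z\rangle$, and it satisfies $|\iota_vz|\le|v|$ for all $v$. This condition is the degree four analogue of $\|X\|\le1$.

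That condition alone admits too many tensors. For even $n$, take $p=\sqrt{2/n}\sum_je_{2j-1}\wedge e_{2j}$ and $a=-p\wedge p$. Then $f=1-\hat p^2$, so $f_{\max}\le1$. Yet $z=\sqrt{n/8}\,a$ satisfies the condition, and $\langle a,z\rangle$ has order $\sqrt n$. Here $\|A_z\|$ is large. We will see that bounding it is the only further requirement.

## 3 Relaxation to a Quadratic SDP

Restricting (1.1) to Gaussian states gives the signed counterpart of the lifting in [16]:

$$\boxed{\begin{array}{ll}\text{maximize}&g(X)=\displaystyle\sum_{i<j<k<\ell}a_{ijk\ell}\,(X_{ij}X_{k\ell}-X_{ik}X_{j\ell}+X_{i\ell}X_{jk})\\ \text{subject to}&X^{\mathrm T}=-X,\quad X^{\mathrm T}X\preceq I.\end{array}}\tag{3.1}$$

Thus $g(X)=\frac12\langle a,X\wedge X\rangle$. We supplement (3.1) with the linear SDP

$$\boxed{\begin{array}{ll}\text{maximize}&h(z)=\langle a,z\rangle\\ \text{subject to}&\|z\|_\flat:=\max\Big\{\|A_z\|,\ \displaystyle\max_{|v|=1}|\iota_vz|\Big\}\le1,\quad z\in\Lambda^4.\end{array}}\tag{3.2}$$

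The optimal values $g_{\max}$ and $h_{\max}$ are the support functions, evaluated at $a$, of

$$\mathcal G=\operatorname{conv}\{\tfrac12X\wedge X:\|X\|\le1\},\qquad\mathcal F=\{z:\|z\|_\flat\le1\}.$$

The two constraints in (3.2) are linked by the next lemma. It rests on the cancellation of degree six terms in the square of a cubic. This device goes back to Bell and is used in [8, 11].

**Lemma 3.1** *For every state, every unit vector $v$ and every $u\in\Lambda^3$,*

$$\langle m,v\wedge u\rangle^2\le\sum_j\omega\big(\widehat{\iota_ju}^{\,2}\big),\qquad\langle\kappa,v\wedge u\rangle^2\le\sum_j\operatorname{Var}_\omega\big(\widehat{\iota_ju}\big).$$

**Proof.** By (2.4), $\omega(\hat u^2)=\sum_j\omega(\widehat{\iota_ju}^{\,2})-2|u|^2$. By (2.3), $\operatorname{Im}\omega(\hat v\hat u)=-\langle m,v\wedge u\rangle$. The first bound follows from Cauchy–Schwarz.

For the second, put $w_j=\langle X,\iota_ju\rangle$. Then $\langle\frac12X\wedge X,v\wedge u\rangle=\langle X,v\wedge w\rangle$, so $\operatorname{Im}\omega(\hat v(\hat u-\hat w))=-\langle\kappa,v\wedge u\rangle$. Moreover $\omega(\hat w\circ\hat u)=|w|^2$, so $\omega((\hat u-\hat w)^2)=\omega(\hat u^2)-|w|^2$. Apply Cauchy–Schwarz again. **Q.E.D.**

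## 4 Approximation Ratios

The following is our main theorem.

**Theorem 4.1** *There are universal constants $c,C>0$ such that, for all $n$, all $a\in\Lambda^4$ and all $0<\epsilon\le1$,*

$$\max\{g_{\max},\,c\,h_{\max}\}\le f_{\max}\le(1+\epsilon)g_{\max}+C\epsilon^{-2}h_{\max}.$$

*Equivalently, $\operatorname{conv}(\mathcal G\cup c\mathcal F)\subseteq\mathcal M\subseteq(1+\epsilon)\mathcal G+C\epsilon^{-2}\mathcal F$.*

It follows from two propositions. We state them first and prove them in the rest of the section.

**Proposition 4.1** *Let $m\in\mathcal M$ and $0<\epsilon\le1/2$. Then $(1-\epsilon)^2m=w+z$, where $w\in\mathcal G$, $\|z\|_\flat\le C\epsilon^{-2}$ and $z/4\in\mathcal M$.*

**Proposition 4.2** *For every $a\in\Lambda^4$, we have $h_{\max}\le Cf_{\max}$.*

**Proof of Theorem 4.1.** The lower bound follows from $\mathcal G\subseteq\mathcal M$ and Proposition 4.2. For the upper bound, apply Proposition 4.1 with $\epsilon/6$ to an optimal $m$, and use $g_{\max}\ge0$ and $(1-\epsilon/6)^{-2}\le1+\epsilon$. Inequalities between support functions are equivalent to inclusions between compact convex sets. **Q.E.D.**

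To prove Proposition 4.1, we measure all quadratic observables of large variance on a weak copy of the state and condition on the result. Conditioning to remove correlations is familiar for spin systems [6]. Here the observables need not commute, and there may be order $n$ of them. The next lemma shows that together they put only a bounded load on each direction of $\mathbb R^n$.

**Lemma 4.1** *Let $m\in\mathcal M$, and let $B$ be the positive part of $A_m-6I$. Then $P(B)\preceq9I$.*

**Proof.** Put $A=A_m$, $G=I+A$ and $B_K=(A-KI)_+$. By (2.4), $\langle p,Gp\rangle=\omega(\hat p^2)\ge0$. The function $K\mapsto\|P(B_K)\|$ is continuous and vanishes for large $K$. It therefore suffices to show that it never equals $9$ for $K\ge6$.

Suppose that it does. Write $B_K=\sum b_\alpha\otimes b_\alpha$, where the $b_\alpha$ are orthogonal eigenvectors of $A$ with eigenvalues $\lambda_\alpha>K$ and $|b_\alpha|^2=\lambda_\alpha-K$. Choose a unit vector $v$ with $\sum|b_\alpha^{\mathrm T}v|^2=9$, and set

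$$w_\alpha=b_\alpha^{\mathrm T}v/\lambda_\alpha,\qquad u=\sum_\alpha w_\alpha\wedge b_\alpha .$$

Then $\langle m,v\wedge u\rangle=\sum\lambda_\alpha^2|w_\alpha|^2=9$. Also $\iota_ju=q_j-r_j$, where $q_j=\sum_\alpha(w_\alpha)_jb_\alpha$ and $r_j=\sum_\alpha w_\alpha\wedge\iota_jb_\alpha$. Orthogonality of the $b_\alpha$ gives

$$\sum_j\langle q_j,Gq_j\rangle=\sum_\alpha|w_\alpha|^2(1+\lambda_\alpha)(\lambda_\alpha-K)\le9,$$

$$\sum_j|r_j|^2\le2\sum_j\Big\|\sum_\alpha w_\alpha(\iota_jb_\alpha)^{\mathrm T}\Big\|_F^2=4\sum_\alpha|w_\alpha|^2(\lambda_\alpha-K)\le\frac9K .$$

Using $\sum b_\alpha b_\alpha^{\mathrm T}\preceq9I$ twice,

$$\sum_j\langle r_j,B_Kr_j\rangle=\sum_\beta\Big|\sum_\alpha b_\alpha b_\beta^{\mathrm T}w_\alpha\Big|^2\le9\sum_{\alpha,\beta}|b_\beta^{\mathrm T}w_\alpha|^2\le81\sum_\alpha|w_\alpha|^2\le\frac{729}{K^2}.$$

Since $G\preceq(K+1)I+B_K$, we obtain $\sum_j\langle r_j,Gr_j\rangle\le31$. Lemma 3.1 and the triangle inequality now give $9\le3+\sqrt{31}$, which is false. **Q.E.D.**

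Next we construct a joint measurement of quadratic observables with Gaussian pointers, in the manner of Arthurs and Kelly [2].

**Lemma 4.2** *Let $p_1,\dots,p_r\in\Lambda^2$ satisfy $\sum p_\beta^{\mathrm T}p_\beta\preceq L^2I$, and write $p(\gamma)=\sum\gamma_\beta p_\beta$. For $\delta>0$ and $\xi$ Gaussian with mean zero and covariance $\delta^2I_r$, put*

$$O_t=e^{2tp(\xi)},\qquad R_\xi q=\int_0^1O_tqO_t^{\mathrm T}\,dt,\qquad R=\mathrm ER_\xi .$$

*There are even elements $F(y)\succeq0$, $y\in\mathbb R^r$, with $\int F(y)\,dy=1$, such that for all $\gamma\in\mathbb R^r$,*

$$\int\langle\gamma,y\rangle F(y)\,dy=\widehat{Rp(\gamma)},\qquad\int\langle\gamma,y\rangle^2F(y)\,dy=\frac{|\gamma|^2}{4\delta^2}+\mathrm E\Big[\widehat{R_\xi p(\gamma)}^{\,2}\Big],\tag{4.1}$$

$$\int e^{\langle\gamma,y\rangle}\tau(F(y))\,dy\le\exp\Big(\frac{|\gamma|^2}{8\delta^2}+\frac{|p(\gamma)|^2}2\Big).\tag{4.2}$$

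*Moreover, $\|R-I\|\le4\delta L$, and $N((R-I)q)\le4\delta L\,N(q)$ for every family $q$.*

**Proof.** Let $\chi$ be the square root of the density of $\xi$, and let $U(\xi)=\exp(\mathrm i\,\widehat{p(\xi)})$. Let $K(y)$ be the unitary Fourier transform of $\chi U$, and put $F=K^*K$. Plancherel's theorem gives $\int F=1$.

Conjugation by $U(t\xi)^*$ acts on vectors as $O_t$. Hence Duhamel's formula gives

$$-\mathrm i\,\partial_\gamma(\chi U)=\chi U\Big(\frac{\mathrm i\langle\gamma,\xi\rangle}{2\delta^2}+\widehat{R_\xi p(\gamma)}\Big).$$

The Fourier transform of the left side is $\langle\gamma,y\rangle K(y)$. So (4.1) also follows from Plancherel's theorem.

Likewise, $e^{\langle\gamma,y\rangle/2}K(y)$ is the Fourier transform of $(\chi U)(\xi-\mathrm i\gamma/2)$. We have $|\chi(\xi-\mathrm i\gamma/2)|^2=\chi(\xi)^2e^{|\gamma|^2/(8\delta^2)}$. Now (4.2) follows from the trace inequality $\tau(e^{Z^*}e^Z)\le\tau(e^{Z+Z^*})$ of [5] and from $\tau(e^{\hat q})\le e^{|q|^2/2}$. The latter holds because, in normal form, $\hat q$ is a weighted sum of independent signs.

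Finally, $\mathrm E|(O_t-I)v|^2\le4\,\mathrm E|p(\xi)v|^2\le4\delta^2L^2|v|^2$, and the same holds for $O_t^{\mathrm T}$. With $\bar O=\mathrm E\int_0^1O_t\,dt$, we have $\|\bar O-I\|\le2\delta L$ and

$$(R-I)q=\mathrm E\int_0^1O_t\,q\,(O_t^{\mathrm T}-I)\,dt+(\bar O-I)q.$$

Taking Frobenius norms gives $\|R-I\|\le4\delta L$. Applying the identity for $q_\alpha$ to a unit vector $v$ gives $(\sum_\alpha|((R-I)q_\alpha)v|^2)^{1/2}\le4\delta L\,N(q)$. These two estimates prove the last claim. **Q.E.D.**

**Proof of Proposition 4.1.** Let $\omega$ have fourth moment $m$. Put $A=A_m$ and $t=1-\epsilon$, and let $B=\sum b_\alpha\otimes b_\alpha$ be as in Lemma 4.1. Adjoin generators $x'$ in the state $\tau$, and form two mutually anticommuting sets of generators

$$x^+=\sqrt t\,x+\sqrt\epsilon\,x',\qquad x^-=\sqrt\epsilon\,x-\sqrt t\,x'.$$

Their fourth moments are $t^2m$ and $\epsilon^2m$. Write $\hat q^\pm$ for $\hat q$ evaluated at $x^\pm$, and $\|Z\|_\omega^2=\omega(Z^*Z)$. Since $\omega(\hat q\hat q^+)=t\,\omega(\hat q^2)$, (2.4) gives $\|\hat q^+-t\hat q\|_\omega^2=(1-t^2)|q|^2$. The same computation applies to $x^-$, so

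$$\|\hat q^+-t\hat q\|_\omega\le|q|,\qquad\|\hat q^--\epsilon\hat q\|_\omega\le|q|.\tag{4.3}$$

Let $\Pi$ be the spectral projection of $A$ for $(7,\infty)$, and let $(p_\beta)$ be an orthonormal basis of its range. Since $\Pi\preceq B$, Lemma 4.2 applies with $L=3$. Take $\delta=1/24$, so that $\|R-I\|\le1/2$, and build $F(y)$ from $x^-$. (If $\Pi=0$, make no measurement.) As $F(y)$ commutes with $x^+$, the formula

$$\omega_y(Z)=\omega(F(y)Z)/\omega(F(y))$$

defines a state of $x^+$. Give $y$ the density $\omega(F(y))$. Then $\mathrm E\,\omega_y$ is the original state of $x^+$. We claim that

$$\mathrm E\operatorname{Var}_{\omega_y}(\hat q^+)\le C\epsilon^{-2}|q|^2\qquad\text{for all }q\in\Lambda^2.\tag{4.4}$$

Choose $\gamma$ with $\Pi Rp(\gamma)=\Pi q$ and $|\gamma|\le2|q|$. Put $\tilde q=Rp(\gamma)$ and $d=(R_\xi-R)p(\gamma)$. We estimate $\hat q^+$ by $(t/\epsilon)\langle\gamma,y\rangle$. By (4.1), the mean square error is

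$$\Big\|\hat q^+-\frac t\epsilon\,\hat{\tilde q}^{\,-}\Big\|_\omega^2+\frac{t^2}{\epsilon^2}\Big(\frac{|\gamma|^2}{4\delta^2}+\mathrm E\|\hat d^-\|_\omega^2\Big).\tag{4.5}$$

This bounds the left side of (4.4). Since $\Pi(q-\tilde q)=0$, we have $\|\widehat{q-\tilde q}\|_\omega^2\le8|q-\tilde q|^2$. Together with (4.3) and $|\tilde q|\le2|q|$, this bounds the first term of (4.5) by $C\epsilon^{-2}|q|^2$.

For the last term, $\|\hat d^-\|_\omega^2\le7|d|^2+\langle d,Bd\rangle$ and $\mathrm E|d|^2\le|\gamma|^2$. The Gaussian Poincaré inequality gives

$$\mathrm E\langle d,Bd\rangle\le\delta^2\,\mathrm E\sum_{\alpha,\beta}\big(\partial_{\xi_\beta}\langle b_\alpha,R_\xi p(\gamma)\rangle\big)^2 .$$

By Duhamel's formula, the derivative is the average over $0\le s\le s'\le1$ of $\langle p_\beta,[p',b'_\alpha]\rangle$, where $p'=O_sp(\gamma)O_s^{\mathrm T}$ and $b'_\alpha=O_{s'-s}^{\mathrm T}b_\alpha O_{s'-s}$. Bessel's inequality and Lemma 4.1 give

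$$\sum_{\alpha,\beta}\langle p_\beta,[p',b'_\alpha]\rangle^2\le2\sum_\alpha\|b'_\alpha p'\|_F^2\le36|\gamma|^2.$$

This proves (4.4).

Let $X_y$ and $\kappa_y$ be the covariance and cumulant of $\omega_y$. Put $w=\frac12\mathrm E[X_y\wedge X_y]\in\mathcal G$ and $z=\mathrm E\kappa_y$. Then $t^2m=w+z$. By (2.1) and (2.4),

$$\langle q,A_{\kappa_y}q\rangle=\operatorname{Var}_{\omega_y}(\hat q^+)-|q|^2+\langle q,X_yqX_y^{\mathrm T}\rangle ,$$

so (4.4) gives $\|A_z\|\le C\epsilon^{-2}$. Lemma 3.1 and (4.4) give $\langle z,v\wedge u\rangle^2\le C\epsilon^{-2}|u|^2$ for unit $v$. Thus $\|z\|_\flat\le C\epsilon^{-2}$.

Finally, apply (2.5) to $\omega_y$ and the Gaussian state with covariance $-X_y$. This gives $\kappa_y/4\in\mathcal M$, and hence $z/4\in\mathcal M$. **Q.E.D.**

We turn to Proposition 4.2, which needs two constructions of states. The first correlates quadratic observables with each other. The second correlates cubic observables with linear ones.

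For the first construction we use the following result of van Handel [21]. It strengthens Talagrand's subgaussian comparison theorem.

**Lemma 4.3** *There is a universal constant $K$ with the following property. If a random vector $y\in\mathbb R^r$ satisfies $\mathrm Ee^{\langle\gamma,y\rangle}\le e^{L^2|\gamma|^2/2}$ for all $\gamma$, then it can be coupled with a standard Gaussian vector $\eta$ so that $y=KL\,\mathrm E[\eta\mid y]$.*

Define

$$\sigma=\max\Big\{\sum_\alpha\langle a,p_\alpha\wedge q_\alpha\rangle:\ N(p)\le1,\ N(q)\le1\Big\}.$$

The objective and constraints depend only on $\sum(p_\alpha,q_\alpha)\otimes(p_\alpha,q_\alpha)$. Hence the maximum is attained by finite families, and countable families give the same value.

**Lemma 4.4** $\sigma\le Cf_{\max}$.

**Proof.** Let $p,q$ be optimal families of length $r$. Apply Lemma 4.2 to $p$ with $L=1$ and $\delta=1/32$. Give $y$ the density $\tau(F(y))$, and put $\omega_y=\tau(F(y)\,\cdot\,)/\tau(F(y))$. Then $\mathrm E\,\omega_y=\tau$, and (4.1) gives $\mathrm E[y_\alpha X_y]=Rp_\alpha$.

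By (4.2) and Lemma 4.3, we may write $y=K_0\mathrm E[\eta\mid y]$ with $\eta$ standard Gaussian and $K_0\ge1$ universal. The states $\mathrm E[\omega_y\mid\eta]$ average to $\tau$. Their covariances $X(\eta)$ therefore satisfy

$$\mathrm EX(\eta)=0,\qquad\mathrm E[\eta_\alpha X(\eta)]=Rp_\alpha/K_0,\qquad\mathrm E\langle X(\eta),b\rangle^2\le\tau(\hat b^2)=|b|^2\quad(b\in\Lambda^2).$$

Also $\|X(\eta)\|\le1$. So the coefficients of $X(\eta)$ in the orthonormal Hermite basis form a family with $N\le1$. Construct $X'(\eta')$ and $R'$ from $q$ in the same way.

Let $\eta$ and $\eta'$ have correlation $t\in(0,1)$ in each coordinate. Apply (2.5) and average. Both fourth moments average to zero, so the Hermite expansion gives

$$4f_{\max}\ge\mathrm E\langle a,X(\eta)\wedge X'(\eta')\rangle\ge\frac t{K_0^2}\sum_\alpha\langle a,Rp_\alpha\wedge R'q_\alpha\rangle-t^2\sigma .$$

By Lemma 4.2, the sum is at least $\sigma(1-\frac18-\frac18-\frac1{64})\ge\sigma/2$. Take $t=1/(4K_0^2)$. **Q.E.D.**

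The Gaussian energy can be very negative even when $f_{\max}$ is small. The next lemma controls signed combinations of Gaussian moments, provided they lie in $\mathcal F$.

**Lemma 4.5** *If $w\in\operatorname{conv}(\mathcal G\cup-\mathcal G)$ and $\|w\|_\flat\le1$, then $|\langle a,w\rangle|\le5\sigma$.*

**Proof.** Write $w=\frac12\sum\theta_iX_i\wedge X_i$ with $\sum|\theta_i|\le1$ and $\|X_i\|\le1$. Put

$$T=\sum\theta_iX_i\otimes X_i,\qquad S=\sum|\theta_i|X_i\otimes X_i,\qquad\Psi q=\sum\theta_iX_iqX_i^{\mathrm T}.$$

Then $P(S)\preceq I$ and $\|\Psi\|\le1$. By (2.1), $T=A_w+\Psi$, so $\|T\|\le2$. Let $\Pi$ be the spectral projection of $S$ for $(1,\infty)$, let $(p_\alpha)$ be an orthonormal basis of its range, and put $Y_i=(I-\Pi)X_i$. Then

$$2w=\sum_i\theta_iY_i\wedge Y_i+\sum_\alpha p_\alpha\wedge(2A_wp_\alpha+2\Psi p_\alpha-\Pi Tp_\alpha).$$

Both $\Pi$ and $(I-\Pi)S$ are bounded above by $I$ and by $S$. So the families $(p_\alpha)$ and $(|\theta_i|^{1/2}Y_i)$ have $N\le1$. By (2.2), $N(A_wp)\le\sqrt3$. Since $\Pi T\Pi T\Pi\preceq4\Pi$, we have $N(\Pi Tp)\le2$. Finally, $N(\Psi p)\le1$, because

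$$\sum_\alpha|(\Psi p_\alpha)v|^2\le\sum_i|\theta_i|\sum_\alpha|p_\alpha X_i^{\mathrm T}v|^2\le|v|^2.$$

Hence $2|\langle a,w\rangle|\le(5+2\sqrt3)\sigma$. **Q.E.D.**

For the second construction, put
$$\|a\|_*=\max\{\langle a,z\rangle:|\iota_vz|\le|v|\text{ for all }v\}.$$
For a unit $u\in\Lambda^3$, let $\rho(u)$ be the matrix with entries $\langle\iota_ju,\iota_ku\rangle$. Then $0\preceq\rho(u)\preceq I$ and $\operatorname{tr}\rho(u)=3$. We first select slices of $a$ that account for $\|a\|_*$ and overlap little.

**Lemma 4.6** *There are orthonormal vectors $v_1,\dots,v_r$, subspaces $V_1\supseteq\dots\supseteq V_r$, orthonormal forms $u_i\in\Lambda^3(V_i)$ and numbers $s_i>0$ with the following properties. The projection of $\iota_{v_i}a$ onto $\Lambda^3(V_i)$ is $s_iu_i$. Moreover, with $s=\sum s_i$ and $\rho_i=\rho(u_i)$,*

$$\|a\|_*\le7s,\qquad\sum_{i<j}s_i\operatorname{tr}(\rho_i\rho_j)\le42s.$$

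**Proof.** Let $a_V$ be the projection of $a$ onto $\Lambda^4(V)$. Say that $V$ has *level* $d$ if $|\iota_va_V|\le d$ for all unit $v$. Subspaces inherit this property. Deleting a unit vector $v$ from $V$ changes $a_V$ by $v\wedge\iota_va_V$. This has $\|\cdot\|_*$-norm at most $d$, so we charge $d$ for the deletion.

Let $\mathbb R^n$ have level $d_0$, and put $d_k=2^{-k}d_0$. Stage $k=0,1,\dots$ starts with a subspace $V$ of level $d_k$ and with the matrix $D=\sum s_i\rho_i$, summed over earlier stages. It has three steps.

1. Compress $D$ to $V$, and delete the eigenvectors with eigenvalue above $d_k$. Call the remaining space $W$.
2. Pass to the subspace $W'$ of those $v\in W$ for which $\iota_va_W$ is orthogonal to all earlier $u_i$.
3. Take a singular value decomposition of $v\mapsto\iota_va_W$ on $W'$. Record each singular triple $(v_i,u_i,s_i)$ with $s_i>d_k/2$, and set $V_i=W$. Delete these $v_i$ from $W'$.

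The remaining space has level $d_{k+1}$. The orthogonality and projection properties hold by construction, and at most $n$ triples are recorded.

The charge in step 1 is at most the decrease in the trace of the compression of $D$. That trace increases by at most $3s$ in total, so step 1 costs at most $3s$. A triple recorded at stage $k$ causes a charge $d_k<2s_i$ in step 3. In later instances of step 2 it causes charges of at most $\sum_{l>k}d_l<2s_i$. Since $a_V\to0$, we conclude that $\|a\|_*\le7s$.

For a unit vector $v$, the triples of stage $k$ satisfy

$$\sum_is_i\,v^{\mathrm T}\rho_iv=\sum_i\frac{|\iota_{v_i}\iota_va_W|^2}{s_i}\le\frac{2}{d_k}\cdot3d_k^2=6d_k .$$

The compression of $D$ to $W$ has norm at most $d_k$. If $j$ belongs to stage $k$, then $\rho_j$ is supported on $W$. Hence $\sum_{i<j}s_i\operatorname{tr}(\rho_i\rho_j)\le21d_k\le42s_j$. Sum over $j$. **Q.E.D.**

Now consider states on $2n$ generators $(x',x)$ whose restriction to $x$ is $\tau$. For $|t|\le1$, let $m(t)\in\mathcal M$ be the pullback of the fourth moment by $v\mapsto(tv,v)/\sqrt2$. It is a polynomial in $t$ of degree at most four, with $m(0)=0$.

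**Lemma 4.7** *If $|\iota_vz|\le|v|$ for all $v$, then some such state has $\dot m(0)=z/2240$.*

The proof rotates auxiliary generators toward cubic slices, an idea used for random instances in [11]; see also [4]. We perform the rotations one at a time, in the order given by Lemma 4.6.

**Proof.** The attainable values of $\dot m(0)$ form a compact convex set. By separation, it suffices to achieve $\langle a,\dot m(0)\rangle\ge\|a\|_*/2240$ for each $a$.

Apply Lemma 4.6, and complete the $v_i$ to an orthonormal basis. Adjoin generators $\zeta_1,\dots,\zeta_n$ to $x$. We work in the resulting algebra with inner product $\tau(Z^*Z')$ and norm $\|\cdot\|_2$. Let $\theta=1/20$, and choose $\theta_1,\dots,\theta_r$ independently and uniformly from $\{0,\theta\}$. Define even unitaries and new generators by

$$U_i=\exp(-\theta_i\zeta_i\hat u_i/2),\qquad U=U_r\cdots U_1,\qquad\zeta_i'=U\zeta_iU^*.$$

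The unitary $U_j$ commutes with $\zeta_i$ for $j\ne i$, and

$$U_i\zeta_iU_i^*=\zeta_i\cos(\theta_i\hat u_i)+\sin(\theta_i\hat u_i).$$

Let $Z$ be an odd element of the algebra of $x$. The part of $U_jZU_j^*$ that does not contain $\zeta_j$ is

$$\cos(\tfrac{\theta_j}2\hat u_j)\,Z\cos(\tfrac{\theta_j}2\hat u_j)-\sin(\tfrac{\theta_j}2\hat u_j)\,Z\sin(\tfrac{\theta_j}2\hat u_j)=\cos(\theta_jJ_j)Z,$$

where $J_jZ=\hat u_j\circ Z$ defines a self-adjoint operator. Terms containing $\zeta_j$ keep it under later conjugations. So, for $i\le r$, the expected projection of $\zeta_i'$ onto the algebra of $x$ is

$$\tfrac12\,\Phi_r\cdots\Phi_{i+1}\sin(\theta\hat u_i),\qquad\Phi_j=\tfrac12(I+\cos\theta J_j).$$

This element belongs to the algebra generated by $V_i$. For $i>r$ the projection is zero. Therefore

$$Q:=\mathrm E\sum_{i=1}^n\tau(\widehat{\iota_{v_i}a}\,\zeta_i')=\frac12\sum_{i=1}^rs_i\,\tau\big((\Phi_{i+1}\cdots\Phi_r\hat u_i)\sin\theta\hat u_i\big).$$

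If $0\preceq\Phi\preceq I$, convexity of the square gives

$$\|\Phi Z'-Z\|_2^2\le\|Z'-Z\|_2^2+\langle Z,(I-\Phi)Z\rangle .$$

We iterate this inequality, as in the quantum union bound [9]. The wedge map $\Lambda^2\otimes\Lambda^2\to\Lambda^4$ has norm at most $\sqrt6$, so (2.4) gives $\|J_j\hat u_i\|_2^2\le\delta_{ij}+6\operatorname{tr}(\rho_i\rho_j)$. Since $I-\Phi_j\preceq\theta^2J_j^2/4$, it follows that

$$\Delta_i^2:=\|\Phi_{i+1}\cdots\Phi_r\hat u_i-\hat u_i\|_2^2\le\frac32\theta^2\sum_{j>i}\operatorname{tr}(\rho_i\rho_j).$$

By Lemma 4.6 and Cauchy–Schwarz, $\sum s_i\Delta_i\le8\theta s$. Also $\|\sin\theta\hat u_i\|_2\le\theta$ and $\tau(\hat u_i^4)=\|J_i\hat u_i\|_2^2\le19$. Hence

$$Q\ge\frac s2\Big(\theta-\frac{19}6\theta^3-8\theta^2\Big)\ge\frac s{80}.$$

Fix a choice of the $\theta_i$ that attains at least the mean $Q$.

Let $x_j$ act on the algebra by left multiplication. Let the generator $x'$ in direction $v_i$ act by $Z\mapsto\mathrm i\,\pi(Z)\zeta_i'$, where $\pi$ changes the sign of odd elements. These are $2n$ anticommuting Hermitian involutions. The vector $1$ defines a state whose restriction to $x$ is $\tau$. The term linear in $t$ in the image of $a$ is $\frac t4\sum_iv_i\wedge\iota_{v_i}a$, with $v_i$ in the first copy of $\mathbb R^n$ and $\iota_{v_i}a$ in the second. By (2.3),

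$$\langle a,\dot m(0)\rangle=\frac14\sum_i\tau(\widehat{\iota_{v_i}a}\,\zeta_i')\ge\frac s{320}\ge\frac{\|a\|_*}{2240}.$$

**Q.E.D.**

The terms of higher order in $m(t)$ need not be bounded in $\|\cdot\|_\flat$. We remove their Gaussian part with Proposition 4.1.

**Proof of Proposition 4.2.** Let $z^*$ be optimal in (3.2). By Lemma 4.7, there is a state on $2n$ generators with $\dot m(0)/4=c_0z^*$, where $c_0=1/8960$. Apply Proposition 4.1 to this state with $\epsilon=1/2$, and pull the decomposition back. Pullbacks by contractions increase neither $\|X\|$ nor $\|z\|_\flat$. Thus, for $|t|\le1$,

$$\tfrac14m(t)=w(t)+z(t),\qquad w(t)\in\mathcal G,\quad\|z(t)\|_\flat\le C,\quad\tfrac14z(t)\in\mathcal M,$$

where $w(t)=\sum_{k=0}^4w_kt^k$ and $z(t)=\sum_{k=0}^4z_kt^k$.

Interpolation at five fixed points gives $\|z_k\|_\flat\le C$ and $w_k\in C\operatorname{conv}(\mathcal G\cup-\mathcal G)$. Comparing coefficients gives $w_0=-z_0$ and $w_1=c_0z^*-z_1$. So $w_0$ and $w_1$ are bounded in $\|\cdot\|_\flat$. By Lemmas 4.4 and 4.5,

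$$|\langle a,w_0\rangle|+|\langle a,w_1\rangle|\le Cf_{\max}.$$

Now pair the identity

$$c_0tz^*=z(t)+w_0+tw_1-\sum_{k=2}^4z_kt^k$$

with $a$. For $0<t\le1$ this gives $c_0t\,h_{\max}\le Cf_{\max}+Ct^2h_{\max}$. Take $t$ to be a sufficiently small universal constant. **Q.E.D.**

## 5 Approximation of Relaxed Problems

In this section the coefficients are rational. The feasible set of (3.2) lies between Euclidean balls of radii $1/\sqrt6$ and $\sqrt n/2$. So $h_{\max}$ can be computed within a factor of two in polynomial time. All the nonconvexity is in (3.1).

**Theorem 5.1** *Given a feasible solution $\hat X$ of* (3.1) *with $g(\hat X)\ge\alpha g_{\max}$, where $0<\alpha\le1$, one can compute in deterministic polynomial time a number $L$ with*

$$c\,\alpha f_{\max}\le L\le f_{\max}.$$

*Moreover, there is a universal constant $C_1$ for which the promise problem of distinguishing $f_{\max}\ge C_1$ from $f_{\max}\le1$ is in* NP.

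**Proof.** Compute $\tilde h\in[h_{\max}/2,h_{\max}]$, and put $L=\max\{g(\hat X),c\tilde h\}$, with a rational $c$ valid in Theorem 4.1. That theorem, with $\epsilon=1$, gives both bounds. The upper bound holds for every feasible $\hat X$.

For the second claim, the certificate is a rational feasible $\hat X$, and the verifier accepts if $L>1$. Shrinking and rounding an optimal solution of (3.1) gives a certificate of polynomial length with $g(\hat X)\ge g_{\max}-|a|$. Since $|a|\le\sqrt6\,h_{\max}$, this certificate has $L\ge cf_{\max}$. **Q.E.D.**

The randomized algorithm of [7] supplies $\alpha=\Omega(1/\log n)$. A constant ratio for $f_{\max}$ in polynomial time would give one for Boolean quadratic maximization, which is quasi-NP-hard [1]. So some computationally hard component such as (3.1) is to be expected in any constant-factor description. For the operator norm this obstruction disappears.

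**Theorem 5.2** *Let $b_{\max}$ be the value of the semidefinite program*

$$\max\Big\{\sum_\alpha\langle a,p_\alpha\wedge q_\alpha\rangle:\ \sum_\alpha p_\alpha^{\mathrm T}p_\alpha\preceq I,\ \sum_\alpha q_\alpha^{\mathrm T}q_\alpha\preceq I\Big\}.$$

*Then*

$$c\,(b_{\max}+h_{\max})\le\|f\|\le C\,(b_{\max}+h_{\max}).$$

*Consequently, let $H$ be any Hermitian polynomial in the generators with terms of degrees $0$, $2$ and $4$. Its norm and the width of its spectrum can be estimated within a universal constant factor in deterministic polynomial time. The same holds for $\lambda_{\max}(H)$ if $H\succeq0$.*

**Proof.** The program is linear in the positive semidefinite matrix $\sum(p_\alpha,q_\alpha)\otimes(p_\alpha,q_\alpha)$. Applying Theorem 4.1 to $a$ and $-a$ shows that $\|f\|$ is equivalent, up to universal factors, to $\max_{\|X\|\le1}|g(X)|+h_{\max}$.

Let $\beta=\max\{\langle a,X\wedge Y\rangle:\|X\|,\|Y\|\le1\}$. Polarization gives $2\max|g|\le\beta\le4\max|g|$.

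We now use the noncommutative Grothendieck inequality of Pisier and Haagerup [10], in its real form [17]. It says that a bilinear form $\phi$ on real matrices satisfies

$$\sum_\alpha\phi(p_\alpha,q_\alpha)\le C\max_{\|X\|,\|Y\|\le1}\phi(X,Y)$$

whenever $\sum p_\alpha^{\mathrm T}p_\alpha$, $\sum p_\alpha p_\alpha^{\mathrm T}$ and the two corresponding sums for $q$ are at most $I$. Extend our form to all matrices by taking skew-symmetric parts, which is a contraction. This gives $\beta\le b_{\max}\le C\beta$, and proves the first claim.

For general $H$, put $H_0=H-\tau(H)$. The width of the spectrum lies between $\|H_0\|$ and $2\|H_0\|$. The norm $\|H\|$ is within a factor of three of $|\tau(H)|+\|H_0\|$. Finally, $H_0$ has the spectrum of a homogeneous quartic in $n+2$ variables, as noted in Section 1. **Q.E.D.**

## 6 Extensions and Discussions

Theorem 4.1 gives a criterion for the accuracy of generalized Hartree–Fock theory. Gaussian states attain a constant fraction of $f_{\max}$ exactly when $h_{\max}=O(g_{\max})$. If $0<h_{\max}\le g_{\max}$, optimizing $\epsilon$ shows that their relative error is $O((h_{\max}/g_{\max})^{1/3})$.

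Taking $z=a/\|a\|_\flat$ gives the explicit bound $f_{\max}\ge c|a|^2/\|a\|_\flat$. For the random coefficients of Section 2.2, standard Gaussian matrix estimates give $\|a\|_\flat=O(n^{-1/2})$ with high probability. Two singular value computations therefore certify $f_{\max}=\Omega(\sqrt n)$. This is a classical certificate of the kind asked for in [11].

Three questions remain open.

* The proof of Proposition 4.2 uses separation and the coupling of Lemma 4.3. It shows that a suitable state exists but gives no efficient circuit for it, and its constant is very poor. Is there an efficient rounding procedure with a dimension-free guarantee?
* We have not treated a prescribed particle number. There the energy should be measured from the mean over the given sector.
* For degree $2d$, Gaussian lifting gives a polynomial of degree $d$, as in [16]. We conjecture that the operator norm is equivalent, up to factors depending only on $d$, to the maximum of $\langle a,z_1\wedge\dots\wedge z_k\rangle$ over forms $z_i$ of even degrees summing to $2d$ with $|\iota_vz_i|\le|v|$. The case $d=2$ follows from Theorem 4.1 and Lemma 4.7.

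## References

[1] Arora, S., Berger, E., Hazan, E., Kindler, G., and Safra, M., "On Non-Approximability for Quadratic Programs," *Proc. 46th FOCS*, 206–215, 2005.

[2] Arthurs, E., and Kelly, J.L., "On the Simultaneous Measurement of a Pair of Conjugate Observables," *Bell System Technical Journal* 44, 725–729, 1965.

[3] Bach, V., Lieb, E.H., and Solovej, J.P., "Generalized Hartree–Fock Theory and the Hubbard Model," *Journal of Statistical Physics* 76, 3–89, 1994.

[4] Basso, J., Chen, C.-F., and Dalzell, A.M., "Optimizing Random Local Hamiltonians by Dissipation," arXiv preprint, 2024.

[5] Bernstein, D.S., "Inequalities for the Trace of Matrix Exponentials," *SIAM Journal on Matrix Analysis and Applications* 9, 156–158, 1988.

[6] Brandão, F.G.S.L., and Harrow, A.W., "Product-State Approximations to Quantum Ground States," *Proc. 45th STOC*, 871–880, 2013.

[7] Bravyi, S., Gosset, D., König, R., and Temme, K., "Approximation Algorithms for Quantum Many-Body Problems," *Journal of Mathematical Physics* 60, 032203, 2019.

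[8] Christiansen, M.R., "Hilbert–Schmidt Estimates for Fermionic 2-Body Operators," arXiv:2305.00834.

[9] Gao, J., "Quantum Union Bounds for Sequential Projective Measurements," *Physical Review A* 92, 052331, 2015.

[10] Haagerup, U., "The Grothendieck Inequality for Bilinear Forms on C*-Algebras," *Advances in Mathematics* 56, 93–116, 1985.

[11] Hastings, M.B., and O'Donnell, R., "Optimizing Strongly Interacting Fermionic Hamiltonians," *Proc. 54th STOC*, 2022; arXiv:2110.10701.

[12] He, S., Li, Z., and Zhang, S., "Approximation Algorithms for Homogeneous Polynomial Optimization with Quadratic Constraints," *Mathematical Programming* 125, 353–383, 2010.

[13] Herasymenko, Y., Stroeks, M., Helsen, J., and Terhal, B., "Optimizing Sparse Fermionic Hamiltonians," arXiv:2211.16518.

[14] Lieb, E.H., "The Classical Limit of Quantum Spin Systems," *Communications in Mathematical Physics* 31, 327–340, 1973.

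[15] Liu, Y.-K., Christandl, M., and Verstraete, F., "Quantum Computational Complexity of the N-Representability Problem: QMA Complete," *Physical Review Letters* 98, 110503, 2007.

[16] Luo, Z.-Q., and Zhang, S., "A Semidefinite Relaxation Scheme for Multivariate Quartic Polynomial Optimization with Quadratic Constraints," *SIAM Journal on Optimization* 20, 1716–1736, 2010.

[17] Naor, A., Regev, O., and Vidick, T., "Efficient Rounding for the Noncommutative Grothendieck Inequality," *Theory of Computing* 10, 257–295, 2014.

[18] Negari, A.-R., Salek, F., Zimborás, Z., Harrow, A., Hayden, P., and Eisert, J., "Approximation Theorems for Fermionic Gaussian States," arXiv:2610.01860.

[19] Parekh, O., "Improved Classical Optimization of Fermionic Hamiltonians Beyond Gaussian States," arXiv:2610.12844.

[20] Stroeks, M., Terhal, B.M., and Herasymenko, Y., "Optimizing Fermionic Hamiltonians with Classical Interactions," arXiv:2510.02122.

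[21] van Handel, R., "On the Subgaussian Comparison Theorem," arXiv preprint, 2025.
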